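# A Short Proof for the Primal-Dual Algorithm on the Two-Factory Production-Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Kuno and Utsunomiya: their primal-dual algorithm globally solves, in pseudo-polynomial time, the production-transportation problem with two factories, any number of warehouses, concave production cost, and integral capacities, supplies and demands. The proof rests on one inequality, obtained by adding up triangle inequalities. It shows both that each iterate ships optimally and that no solution with output between those of two consecutive iterates is better than both. We need no parametric linear programming, auxiliary flow problem or flow decomposition, and we do not assume the theorem on successive shortest paths.

**Key words:** Global optimization, production-transportation problem, concave cost, shortest path, pseudo-polynomial algorithm.

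## 1. Introduction

Consider a firm that serves $n$ terminals from $m$ sources. Two sources are factories, whose outputs are to be chosen, and the others are warehouses with fixed stocks. Shipping costs are linear and the production cost is concave. A plan that no small change can improve may therefore still fail to minimize the total cost.

Tuy, Dan and Ghannadan [13] gave a strongly polynomial algorithm for the case without warehouses. With warehouses, the problem is a capacitated flow problem with one concave-cost arc, which Klinz and Tuy [8] solved in pseudo-polynomial time. Kuno and Utsunomiya [10] improved the bound with their algorithm PDM. Their main result, Theorem 4.1 of [10], states that for integral data one transportation problem and at most $C$ shortest path problems suffice, where $C$ is the length of the range of possible outputs of a factory.

The proof in [10] passes to a univariate master problem and describes its objective by parametric linear programming. It then expresses a change of output as an auxiliary minimum cost flow problem. The decisive step, that augmenting along a shortest path solves this problem, is quoted from the theory of successive shortest paths, due to Jewell [7], Iri [6], and Busacker and Gowen [3].

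We replace this chain by a direct comparison of the current plan with an arbitrary plan *of any output*. The ingredients are classical. The use of distances as node prices goes back at least to Edmonds and Karp [4] and Tomizawa [12], and our inequality is a case of the familiar fact that dual prices give a supporting line to the value of a linear program. The algorithm, its iteration count and the use of concavity between iterates come from [10]. Our contribution is the shorter argument, in which the one inequality serves both as the induction step and as the global lower bound.

Section 2 formulates the problem, and Section 3 proves the inequality. In Section 4, we state the algorithm, prove the theorem and illustrate the proof. Section 5 compares it with the known arguments.

## 2. Formulation in Terms of Shipping Plans

Sources $1$ and $2$ are factories with capacities $a_1,a_2$, and sources $i=3,\dots,m$ are warehouses with supplies $a_i$. Terminal $j=1,\dots,n$ has demand $b_j$. All $a_i$ and $b_j$ are nonnegative integers. Shipping a unit from $i$ to $j$ costs $c_{ij}$, which is a nonnegative integer in [10] but may be any real number here. Producing $y_1$ and $y_2$ units costs $g(y_1,y_2)$, where $g:\mathbb R^2\to\mathbb R$ is concave and need not be separable.

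A *plan* is a real matrix $\mathbf x=(x_{ij})\ge 0$ such that

$$
\sum_{i=1}^m x_{ij}=b_j\quad(j=1,\dots,n),\qquad \sum_{j=1}^n x_{ij}=a_i\quad(i=3,\dots,m). \tag{2.1}
$$

Its *output* is $y(\mathbf x)=\sum_j x_{1j}$, and its shipping cost is $\mathbf c\cdot\mathbf x=\sum_{i,j}c_{ij}x_{ij}$. Put

$$
d=\sum_{j=1}^n b_j-\sum_{i=3}^m a_i,\quad \ell=\max\{0,d-a_2\},\quad u=\min\{a_1,d\},\quad \bar g(y)=g(y,d-y).
$$

Factory 2 ships $d-y(\mathbf x)$ units, so the problem is

$$
(\mathrm{TP})\quad\left|\ \begin{array}{ll}
\text{minimize} & h(\mathbf x)=\mathbf c\cdot\mathbf x+\bar g(y(\mathbf x))\\
\text{subject to} & \mathbf x\text{ is a plan},\quad \ell\le y(\mathbf x)\le u,
\end{array}\right.
$$

with $\bar g$ concave. As in [10], we assume $\ell<u$; otherwise (TP) is infeasible or is a single transportation problem. We call a plan *cheapest* if no plan with the same output has a smaller shipping cost.

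## 3. A Lower Bound on the Shipping Cost

The *auxiliary network* $G(\mathbf x)$ of a plan $\mathbf x$ has the sources and terminals as nodes. For each source $i$ and terminal $j$, it contains

- a forward arc $(i,j)$ of length $c_{ij}$ and infinite capacity;
- if $x_{ij}>0$, a backward arc $(j,i)$ of length $-c_{ij}$ and capacity $x_{ij}$.

No arc enters a warehouse with $a_i=0$, so such a warehouse lies on no cycle and on no path from source 1. We discard these warehouses.

To *push* $\delta$ along a simple directed path or cycle is to add $\delta$ to $x_{ij}$ for each of its forward arcs and subtract $\delta$ for each of its backward arcs. This keeps $\mathbf x\ge0$ if $\delta\ge 0$ is at most the least capacity of these arcs, and it changes the shipping cost by $\delta$ times their total length. A push along a cycle preserves all row and column sums. A push along a path from source 1 to source 2 moves $\delta$ from the second row sum to the first and preserves the other sums.

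LEMMA 3.1. *Let $\mathbf x$ be a cheapest plan with $y(\mathbf x)<d$. Then $G(\mathbf x)$ has no negative cycle and contains a path from source 1 to source 2. If $\lambda$ is the length of a shortest such path, then every plan $\mathbf z$ satisfies*

$$
\mathbf c\cdot\mathbf z\ \ge\ \mathbf c\cdot\mathbf x+\lambda\,\bigl(y(\mathbf z)-y(\mathbf x)\bigr). \tag{3.1}
$$

*Proof.* There is no negative cycle, since a small push along one would lower the shipping cost without changing the output. Source 1 has an arc to every terminal. Every other source ships a positive amount, and so is entered by an arc from a terminal. Hence the distances from source 1 are all finite. Call them $p_i$ for source $i$ and $q_j$ for terminal $j$, so that $p_1=0$ and $p_2=\lambda$.

The forward arc $(i,j)$ gives $q_j\le p_i+c_{ij}$. If $x_{ij}>0$, the backward arc gives the opposite inequality as well. Therefore

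$$
(c_{ij}+p_i-q_j)(z_{ij}-x_{ij})\ge0\quad\text{for all } i,j,
$$

because the first factor vanishes if $x_{ij}>0$, and both factors are nonnegative if $x_{ij}=0$. Sum over $i$ and $j$. By (2.1), the terms in $q_1,\dots,q_n$ and $p_3,\dots,p_m$ cancel. The second row of $\mathbf z-\mathbf x$ sums to $y(\mathbf x)-y(\mathbf z)$, so what remains is (3.1). □

## 4. Global Optimality of the Solution Method

### 4.1. The algorithm and the theorem

In our notation, the algorithm of [10] reads as follows.

**Algorithm PDM.**

*Phase I.* Solve the transportation problem with supplies $\ell,d-\ell,a_3,\dots,a_m$ and demands $b_1,\dots,b_n$. Let $\mathbf x^0$ be an integral optimal solution. Set $\mathbf x^*=\mathbf x^0$, $y_0=\ell$ and $k=0$.

*Phase II.* While $y_k<u$, repeat the following.

1° Find a shortest simple path $\pi_k$ from source 1 to source 2 in $G(\mathbf x^k)$, breaking ties arbitrarily. Let $\delta_k$ be the minimum of $u-y_k$ and the capacities on $\pi_k$.

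2° Push $\delta_k$ along $\pi_k$ to obtain $\mathbf x^{k+1}$, and set $y_{k+1}=y_k+\delta_k$.

3° If $h(\mathbf x^{k+1})<h(\mathbf x^*)$, set $\mathbf x^*=\mathbf x^{k+1}$. Then, in either case, increase $k$ by one. □

Let $T(m,n)$ bound the number of operations needed to solve the transportation problem in Phase I. Let $S(m,n)\ge mn$ bound the number needed to find a shortest path in an auxiliary network without negative cycles.

THEOREM 4.1 (Kuno and Utsunomiya [10]). *Under the assumptions of Section 2, PDM ends with a globally optimal solution $\mathbf x^*$ of* (TP). *It uses $O(C\,S(m,n)+T(m,n))$ arithmetic operations and at most $C+1$ evaluations of $g$, where $C=u-\ell$.*

*Proof.* We show by induction that $\mathbf x^k$ is an integral cheapest plan of output $y_k$. This holds for $k=0$. Suppose it holds for $k$, and $y_k<u$. Since $u\le d$, Lemma 3.1 applies, so $\pi_k$ exists. Let $\lambda_k$ be its length. The number $\delta_k$ is a positive integer, and $\mathbf x^{k+1}$ is an integral plan of output $y_k+\delta_k$ with

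$$
\mathbf c\cdot\mathbf x^{k+1}=\mathbf c\cdot\mathbf x^k+\lambda_k\delta_k. \tag{4.1}
$$

It attains the lower bound (3.1) and is therefore cheapest. This completes the induction.

Since $1\le\delta_k\le u-y_k$, all iterates are feasible, and the output reaches $u$ within $C$ iterations. Each iteration takes one shortest path computation, one new value of $g$ and $O(mn)$ further operations. Together with Phase I, this gives the stated bounds.

Now let $\mathbf z$ be any feasible solution of (TP), integral or not. Then $y(\mathbf z)=y_k+\theta\delta_k$ for some iteration $k$ and some $\theta\in[0,1]$. By (3.1), the concavity of $\bar g$, and (4.1),

$$
\begin{aligned}
h(\mathbf z)&\ge \mathbf c\cdot\mathbf x^k+\theta\lambda_k\delta_k+(1-\theta)\bar g(y_k)+\theta\bar g(y_{k+1})\\
&=(1-\theta)h(\mathbf x^k)+\theta h(\mathbf x^{k+1})\ \ge\ h(\mathbf x^*).\qquad\square
\end{aligned}
$$

REMARKS. 1) Standard transportation algorithms return an integral solution when supplies and demands are integral [2]. The proof in [10] uses this convention tacitly when it asserts that each step has size at least one, and the iteration bound requires it. For example, take $m=3$, $a_1=a_2=1$, $a_3=n-1$, $b_j=1$ and $\mathbf c=0$, so that $C=1$. From the fractional start $x_{2j}=1/n$, $x_{3j}=1-1/n$, every path ends in an arc of capacity at most $1/n$, so at least $n$ iterations occur.

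2) As noted in [10], Dijkstra's method can be used in step 1°. Add to the length of each arc the distance of its tail in $G(\mathbf x^k)$, and subtract that of its head. The resulting lengths are nonnegative on $G(\mathbf x^k)$ and zero on $\pi_k$. Every new arc of $G(\mathbf x^{k+1})$ reverses an arc of $\pi_k$, so they are nonnegative on $G(\mathbf x^{k+1})$ too. For the first search, use optimal dual prices from Phase I, which Orlin's algorithm [11], for instance, supplies. Each search then takes $O(mn+(m+n)\log(m+n))$ operations [5].

3) The extension in [10] to fixed-charge costs also follows. Suppose $\bar g$ is lower semicontinuous on $[\ell,u]$ and concave on the open subintervals cut out by finitely many given points. Interrupt each push at these outputs, and compare the intermediate plans with $\mathbf x^*$. They too attain equality in (3.1). On each resulting closed subinterval, $\lambda_k y+\bar g(y)$ is lower semicontinuous and is concave in the interior, so it is smallest at an endpoint. Hence the best plan examined is again globally optimal.

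### 4.2. Numerical example

The instance in Section 4.2 of [10] has $\mathbf a=(200,200,150)$, $\mathbf b=(80,180,120,70)$, $\bar g(y)=100\sqrt y$ and

$$
\mathbf c=\begin{pmatrix}12&1&3&4\\4&9&6&2\\2&6&2&10\end{pmatrix}.
$$

Thus $[\ell,u]=[100,200]$. For the iterates computed there, the distances in Lemma 3.1 are as follows.

| $k$ | $y_k$ | $\mathbf c\cdot\mathbf x^k$ | $(p_1,p_2,p_3)$ | $(q_1,q_2,q_3,q_4)$ | $h(\mathbf x^k)$ |
|---|---|---|---|---|---|
| 0 | 100 | 1430 | $(0,-8,-5)$ | $(-4,1,-3,-6)$ | 2430.00 |
| 1 | 150 | 1030 | $(0,-7,-5)$ | $(-3,1,-3,-5)$ | 2254.74 |
| 2 | 180 | 820 | $(0,-1,1)$ | $(3,1,3,1)$ | 2161.64 |
| 3 | 200 | 800 | | | 2214.21 |

For $k=1$, inequality (3.1) says that shipping costs at least $1030-7(y-150)$ at output $y$. At $y=180$ this bound is $820$, so $\mathbf x^2$ is cheapest. Adding $100\sqrt y$ to the bound and using concavity shows that no plan with output in $[150,180]$ has total cost below $h(\mathbf x^2)$. Rows $0$ and $2$ cover the remaining outputs, so $\mathbf x^2$ is globally optimal.

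## 5. Concluding Remarks

A self-contained version of the argument in [10] must also prove that shortest path augmentation preserves optimality. There are two standard ways to do so.

The combinatorial proof [9] shows that augmentation creates no negative cycle. It then uses the theorem that a flow without negative cycles is optimal, which rests on decomposing circulations. Abdulaziz and Ammer [1] recently formalized this route, and they report and close a gap in its usual presentations. We use only the immediate converse, that an optimal plan admits no negative cycle.

The proof by potentials [2, 4, 12] is the closest to ours. It carries a dual solution along with the flow, updates it at each iteration, verifies the reduced cost conditions in the new network, and applies an optimality criterion. In Theorem 4.1, the induction concerns the plan alone. No prices are updated and no arc of the new network is checked, because the cost (4.1) of the new plan already certifies that it is cheapest.

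Either standard proof would supply only Lemma 3.3 of [10], whose conclusion must still be transferred from the auxiliary flow problem to the transportation problem, and then through the master problem to (TP). Inequality (3.1) needs no transfer, since it applies to every feasible solution of (TP) from the start.
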